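# Learning Where to Sense: The Minimax Query Complexity of Convex Blackbox Optimization with Unknown Active Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many function values are needed to minimize a stochastic convex blackbox whose important directions are unknown. Each sample function is convex and Lipschitz in an unknown seminorm $\|\cdot\|_A$, a minimizer lies within distance $R$, and queries and output are unconstrained. One sample can be evaluated exactly on one batch of at most $m+1$ points. Put $K=R^2\operatorname{tr}(A)/\epsilon^2$. For large $K$ and every dimension $d\ge K$, the minimax number of evaluations for accuracy $\epsilon$ is

$$\Theta\big(K^{3/2}+K^{5/3}/m^{1/3}\big).$$

For smaller $d$ we determine it up to a factor $\log K$. In high dimension, two-point methods with sensing directions drawn in advance therefore need order $\epsilon^{-4}$ evaluations, up to a logarithm. Learning the directions gives $\epsilon^{-10/3}$, large batches give $\epsilon^{-3}$, and knowing $A$ gives $\epsilon^{-2}$. The upper bounds come from an evolution strategy with a debiased covariance update. The lower bounds hold for all randomized algorithms in this model.

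## 1 Introduction

Let $f(\theta)=\mathbb E F(\theta;\xi)$ be a function on $\mathbb R^d$ that is available only through a simulator. In policy search, $\theta$ encodes a policy and $\xi$ is the seed of a rollout. Evolution strategies (ES) estimate gradients of $f$ from finite differences along random *sensing directions*. With isotropic directions the query complexity carries a factor $d$, which is unavoidable for general Lipschitz convex functions [1, 2, 3].

Gradients often concentrate near a low-dimensional *active subspace* [4]. Guided ES [5] and ASEBO, due to Choromanski, Pacchiano, Parker-Holder and Tang [6], try to learn such a subspace during optimization. ASEBO applies PCA to its own gradient estimates, and sets the number of directions per iteration to the dimension it finds. The analysis in [6] treats the variance of one estimate for a given subspace, and the tuning of one exploration probability. It leaves open whether learning the subspace pays for itself, and how much any such method can gain.

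We answer both questions for convex objectives. Suppose that every $F(\cdot;\xi)$ is Lipschitz in the seminorm $\|v\|_A=(v^\top Av)^{1/2}$, where $A\succeq0$ is unknown. The leading eigenvectors of $A$ form the active subspace, but no rank or spectral gap is assumed. Let $R$ bound the norm of a minimizer and put $K=R^2\operatorname{tr}(A)/\epsilon^2$. For large $K$ and $d\ge K$, the optimal numbers of evaluations are as follows.

| Sensing directions | Points per sample | Evaluations | Order in $\epsilon$ |
|---|---|---|---|
| drawn in advance | $2$ | between $K^2/\log K$ and $K^2$ | $\epsilon^{-4}$ |
| learned | $2$ | $K^{5/3}$ | $\epsilon^{-10/3}$ |
| learned | $m+1$, with $m\le\sqrt K$ | $K^{5/3}/m^{1/3}$ | |
| learned | unlimited | $K^{3/2}$ | $\epsilon^{-3}$ |
| chosen knowing $A$ | $2$ | $K$ | $\epsilon^{-2}$ |

Learning the directions thus gives a polynomial gain, and not knowing them has a polynomial price. Larger batches also reduce the *total* number of evaluations, whereas in the isotropic theory they reduce only the number of iterations [2]. The gain stops when the batch size reaches the dimension of the subspace worth learning. This supports ASEBO's rule for the number of directions.

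The exponents have a simple explanation. Gradient noise confined to $r$ unknown directions can have squared norm $K/r$, in units of $\epsilon/R$. It then masks a weak signal spread over $k$ other coordinates, and $k$ can be of order $K$. Averaging the noise away costs $kK/r$ evaluations. Learning to sense orthogonally to it costs $k(r+r^2/m)$. The hardest $r$ makes the two costs equal.

**Comparison with ASEBO and CMA-ES.** Our algorithm, debiased covariance ES (DCES), follows ASEBO in sensing more often along leading eigenvectors of a learned matrix. Its update resembles those of CMA-ES and natural evolution strategies [7, 8], and its square-root weights come from full-matrix AdaGrad [9]. Unlike ASEBO, it subtracts the sensing noise from each outer product. Our guarantees concern DCES, not ASEBO itself.

**Earlier bounds.** Dimension-free zeroth-order rates are known when the Hessian has small trace [10, 11], an assumption that excludes nonsmooth functions. Recent analyses of anisotropic sensing use a fixed preconditioner [12] or subspace hints supplied from outside [13]. Our random embedding step is standard [14, 15]. Covariance estimation from few measurements per sample is studied in [16, 17]. The closest lower bound we know is in [18, Lemma 27], which proves that a related rank-$r$ covariance problem needs order $dr^2$ adaptive single measurements. We need a bound for batches, and for optimization instead of estimation. We obtain it from Fisher information, in the spirit of the van Trees inequality [19], combined with a matrix form of Hardy's inequality. To our knowledge, the exponents $10/3$ and $3$ and the dependence on $m$ are new.

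## 2 Blackbox Optimization with Learned Sensing Directions

### 2.1 Preliminaries

In one *call*, an algorithm submits at most $m+1$ points of $\mathbb R^d$, where $m\ge1$. The oracle draws a fresh $\xi$ and returns the exact values of $F(\cdot;\xi)$ at those points. The points may depend on all earlier calls. The cost is the total number of points.

We write $|\cdot|$ for the Euclidean or Frobenius norm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

DCES works with a function $\tilde F(x;\xi)$ on $\mathbb R^n$ through *sketches*. Given $x$ and a matrix $V\in\mathbb R^{n\times b}$ with $b\le m$ orthonormal columns, a sketch returns $V^\top g$, where

$$g=\nabla\tilde F(x+\sigma u;\xi)+\zeta. \tag{1}$$

Here $u\sim\mathcal N(0,I)$, $\zeta$ is uniform in the ball of radius $\nu$, and $\xi,u,\zeta$ are fresh. The mean of $g$ is the gradient of the Gaussian smoothing of $\mathbb E\tilde F$. As in the two-scale smoothing of [2], finite differences can replace derivatives.

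**Lemma 2.1.** *If every $\tilde F(\cdot;\xi)$ is convex and $L$-Lipschitz, then one call with $b+1$ points and difference step $\delta$ simulates a sketch within total variation distance $nbL\delta/(\sigma\nu)$.*

### 2.2 Active subspaces via a debiased covariance update

We maintain a matrix $H\succ0$ whose leading eigenspaces play the role of the active subspace. A learning step measures one stochastic gradient $g$ along $m$ directions drawn from $\mathcal N(0,H^{-1})$. These directions tend to avoid what has already been learned.

The outer product of the resulting ES estimate has two parts in expectation. One is a multiple of $gg^\top$. The other is a multiple of $H$, caused by the sensing noise, and the update removes it.

### 2.3 Exploration and exploitation

Let $(\lambda_i,v_i)$ be the eigenpairs of $H$ and let $p\in\{1/2,1\}$. An optimization step picks $i$ with probability $\pi_i=\lambda_i^p/\operatorname{tr}H^p$ and forms $\hat g=\langle v_i,g\rangle v_i/\pi_i$. Given $g$ and $H$,

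$$\mathbb E\hat g=g,\qquad \mathbb E|\hat g|^2=\operatorname{tr}(H^p)\;g^\top H^{-p}g. \tag{2}$$

Every direction has positive probability, so no separate exploration rule is needed.

### 2.4 The Algorithm

We rescale so that $R=\epsilon=1$. The parameters $K$ and $k$ are defined in Section 3.

> **Algorithm 1: DCES**
>
> **Parameters:** $n=\lceil3200k\rceil$, $\bar m=\min\{m,\lfloor\sqrt K\rfloor,n\}$, $\Lambda=202K$, $\sigma=1/(40\sqrt K)$, $\nu=n^{-1/2}$, and $N,\eta,p$ as in Appendix C.
>
> Draw $W\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,1/n)$ entries. Put $\tilde F(x;\xi)=F(Wx;\xi)$, $x=0$ and $H_1=I$.
>
> **For** $s=1,\dots,N$:
> 1. Repeat $\bar m$ times: form $\hat g$ as in (2), using $H_s$ and a one-direction sketch at $x$. Replace $x$ by the projection of $x-\eta\hat g$ onto $\{|x|\le15\}$.
> 2. Pick one of the $\bar m$ points just sketched, uniformly at random. Obtain $H_{s+1}$ from Algorithm 2, using a fresh sketch there with $\bar m$ directions.
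>
> **Return** $W\bar x$, where $\bar x$ is the average of the points sketched in step 1.

> **Algorithm 2: Debiased covariance update with $m$ directions**
>
> **Input:** $H$, a trace bound $\Lambda$, an absolute constant $\kappa$, and sketch access to $g$.
> 1. Draw $Z\in\mathbb R^{n\times m}$ with independent standard Gaussian entries.
> 2. Obtain $y=Z^\top H^{-1/2}g$ by sketching along an orthonormal basis of the range of $H^{-1/2}Z$.
> 3. With $e=H^{1/2}Zy$, return
> $$H'=H+\frac{ee^\top-|y|^2H}{\kappa n\,(|y|^2+\Lambda)}.$$

## 3 Theoretical Results

We use the following assumptions. The algorithm knows $R,\epsilon,K,k$, but neither $A$ nor $B$.

- **Assumption 1.** Every $F(\cdot;\xi)$ is convex, and $|F(\theta;\xi)-F(\theta';\xi)|\le\|\theta-\theta'\|_A$ for one matrix $A\succeq0$ with $R^2\operatorname{tr}(A)/\epsilon^2\le K$.
- **Assumption 2.** The function $f$ has a minimizer of norm at most $R$.
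- **Assumption 3.** We have $|f(\theta)-f(\theta')|\le\|\theta-\theta'\|_B$ for a matrix $B\succeq0$ with $\sum_i\min\{1,R^2\lambda_i(B)/\epsilon^2\}\le k$.

Taking $B=A$ shows that Assumption 3 is automatic for $k=\min\{d,K\}$. A smaller $k$ means that the objective has fewer relevant directions.

### 3.1 Variance reduction with a learned covariance

The first theorem includes the whole cost of learning. It allows the gradients to change adversarially, so it applies along an optimization trajectory.

**Theorem 3.1.** *Let $m\le n\le N$, and let $A\succeq0$ be a fixed $n\times n$ matrix with $\operatorname{tr}A\le\Lambda$. Starting from $H_1=I$, apply Algorithm 2 to vectors $g_1,\dots,g_N$ satisfying $g_sg_s^\top\preceq A$. Each $g_s$ may depend arbitrarily on the past, provided that it is chosen before $Z_s$. Put*

$$r=m\sqrt{N/n},\qquad V_{1/2}=(1+n/r)\log(1+2r),\qquad V_1=r+n/r.$$

*For a suitable absolute $\kappa$, there are indicators $\mathbf 1_1\ge\dots\ge\mathbf 1_N$, with $\mathbf 1_s$ determined by the steps before $s$ and $\mathbb P(\mathbf 1_N=1)\ge0.99$, such that*

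$$\mathbb E\sum_{s=1}^N\mathbf 1_s\operatorname{tr}(H_s^p)\,g_s^\top H_s^{-p}g_s\;\lesssim\;N\Lambda V_p\qquad\text{for }p\in\{1/2,1\}.$$

For comparison, the worst-case second moment per step is $n\Lambda$ with isotropic sensing, and at most $\Lambda$ when $A$ is known.

### 3.2 Optimal query complexity

Let $Q^*$ be the least budget with which some randomized algorithm returns $\hat\theta\in\mathbb R^d$ satisfying $f(\hat\theta)\le\min f+\epsilon$, with probability at least $2/3$, on every instance of Assumptions 1–3.

**Theorem 3.2 (main result).** *There is an absolute constant $K_0$ with the following property. For $K\ge K_0$, $1\le k\le\min\{d,K\}$ and $m\ge1$, put*

$$\mathcal Q=K+k\Big(K^{1/2}+\frac{K^{2/3}}{m^{1/3}}\Big).$$

*Then $\mathcal Q\lesssim Q^*\lesssim\mathcal Q\log K$. If $k=K$, then*

$$Q^*\asymp K^{3/2}+K^{5/3}/m^{1/3}.$$

*DCES attains both upper bounds.*

Say that a method has *non-adaptive sensing* if it draws all its batch sizes and displacement vectors $z_{s,i}$ before the run, and uses only the differences $F(\theta_s+z_{s,i};\xi_s)-F(\theta_s;\xi_s)$. The centers $\theta_s$ and the output may depend on the data arbitrarily. This includes finite-difference ES with isotropic or orthogonal directions, with or without a fixed embedding.

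**Theorem 3.3.** *In the setting of Theorem 3.2:*

1. *Non-adaptive sensing needs $\gtrsim kK/(m+\log K)$ evaluations, and $\lesssim kK$ suffice.*
2. *If $A$ is given to the algorithm, the complexity is $\asymp K$ for every $m$.*

Two further regimes follow from Theorem 3.2.

- For fixed $d$, the unknown geometry costs at most a logarithm once $K\ge d^2+d^3/m$.
- For $k=\sqrt K$, batches with $m\ge\sqrt K$ match the known-geometry rate up to a logarithm, while two-point methods need $\gtrsim K^{7/6}$ evaluations.

### 3.3 Smooth nonconvex objectives

**Corollary 3.4.** *Suppose that each $F(\cdot;\xi)$, convex or not, has an $L$-Lipschitz gradient and is Lipschitz in $\|\cdot\|_A$, with $\operatorname{tr}A\le\Lambda_0$. Suppose that $f(0)-\inf f\le D_0$ and that $K:=LD_0\Lambda_0/\epsilon^4\ge K_0$. Then a point with $|\nabla f|\le\epsilon$ can be found with probability $2/3$, without knowing $A$, from*

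$$\lesssim\big(K+d(K^{1/2}+K^{2/3}m^{-1/3})\big)\log K$$

*evaluations.*

As $\epsilon\to0$, the dimension appears only in lower-order terms. We do not claim a matching lower bound in this setting.

## 4 Conclusion

For unconstrained stochastic convex problems with a trace bound, we have found the optimal cost of learning sensing directions during optimization. The result is tight up to constants when $k=K$, and up to a logarithm otherwise. Removing that logarithm remains open. So does extending the $m$-dependent lower bound to algorithms that choose points adaptively within a batch. This paper contains no experiments.

# APPENDIX

Except in Appendix E, we take $R=\epsilon=1$. We use two standard facts:

- A $j\times b$ standard Gaussian matrix $M$ with $j>b+1$ satisfies $\mathbb E(M^\top M)^{-1}=I/(j-b-1)$.
- $\mathbb P(\chi_j^2>4j)\le e^{-0.8j}$.

## A Sketches from function values

*Proof of Lemma 2.1.* Let $x'=x+\sigma u$ and let $v_i$ be the columns of $V$. Return the vector with entries

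$$\frac{\tilde F(x'+\delta v_i;\xi)-\tilde F(x';\xi)}{\delta}+\langle v_i,\zeta\rangle,$$

and discard $u$ and $\zeta$. By convexity, the error in entry $i$ almost surely lies between $0$ and

$$\langle\nabla\tilde F(x'+\delta v_i;\xi)-\nabla\tilde F(x';\xi),v_i\rangle.$$

The laws of $x'$ and $x'+\delta v_i$ are within total variation distance $\delta/(2\sigma)$. The mean error in each entry is therefore at most $L\delta/\sigma$.

Given $u$ and $\xi$, the errors amount to translating $\zeta$ by a vector $z$ with $\mathbb E|z|\le bL\delta/\sigma$. Such a translation changes the uniform law on the ball by at most $n|z|/\nu$ in total variation. ∎

## B The covariance update

Fix $H\succ0$ and $g$. Put $w=H^{-1/2}g$, $q=|w|^2$ and $\varrho=mq/\Lambda$. Write the update as $H'=H^{1/2}(I+\Delta)H^{1/2}$.

**Lemma B.1.** *There are absolute constants $c_0,C_0>0$ such that the following holds for all sufficiently large $\kappa$. We always have $\Delta\succeq-I/2$. If $m\le n$ and $q\le10^4\Lambda$, then*

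$$\mathbb E\Delta=c\,ww^\top,\qquad \mathbb E\Delta^2\preceq\tfrac a2I+\tfrac c4ww^\top,$$

*where*

$$\frac{c_0m^2}{\kappa n\Lambda(1+\varrho)}\le c\le\frac{2m^2}{\kappa n\Lambda},\qquad a=\frac{C_0\min\{1,\varrho\}^2}{\kappa^2n}\le1.$$

*Proof.* The case $w=0$ is trivial. Otherwise put $\hat w=w/|w|$, $\chi=|y|/|w|$ and $z=Zy/|y|$. Then $\chi^2\sim\chi^2_m$ and $z=\chi\hat w+z_\perp$, where $z_\perp\sim\mathcal N(0,I-\hat w\hat w^\top)$ is independent of $\chi$. Also

$$\Delta=\beta(zz^\top-I),\qquad \beta=\frac1{\kappa n}\frac{\omega}{1+\omega},\qquad \omega=\frac{\varrho\chi^2}{m}.$$

Hence $\Delta\succeq-I/2$, and $\mathbb E\Delta=\mu\,\hat w\hat w^\top$ with $\mu=\mathbb E[\beta(\chi^2-1)]$.

The identity $\mathbb E[\phi(\chi^2)(\chi^2-m)]=2\mathbb E[\chi^2\phi'(\chi^2)]$ gives

$$\kappa n\mu=(m-1)\,\mathbb E\frac{\omega}{1+\omega}+2\,\mathbb E\frac{\omega}{(1+\omega)^2}.$$

The right side is at most $2m\varrho$. It is also at least $c_0m\varrho/(1+\varrho)$, because $\chi^2/m\in[1/2,2]$ with probability bounded below uniformly in $m$. For $m\ge2$ this follows from the first term. For $m=1$ it follows from the second, since then $\varrho\le10^4$. Setting $c=\mu/q$ proves the bounds on $c$.

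Next, $(zz^\top-I)^2\preceq|z|^2zz^\top+I$. Gaussian moments give

$$\mathbb E\Delta^2\preceq\mathbb E[\beta^2(\chi^2+n+2)]\,I+\mathbb E[\beta^2\chi^2(\chi^2+n)]\,\hat w\hat w^\top.$$

We have $\beta\le\min\{1,\varrho\}(1+\chi^2/m)/(\kappa n)$ and $m\le n$. The two coefficients are therefore at most $a/2$ and $ma$ for a suitable $C_0$. Finally $\mu\ge c_0m\min\{1,\varrho\}/(2\kappa n)$, so $ma\le\mu/4$ for large $\kappa$. ∎

**Lemma B.2.** *Assume also that $gg^\top\preceq A$. For $\gamma\ge0$, put $\Phi_\gamma(H)=\operatorname{tr}(A(H+\gamma I)^{-1})$ and $q_\gamma=g^\top(H+\gamma I)^{-1}g$. Then*

$$\mathbb E\,\Phi_\gamma(H')\le(1+a)\Phi_\gamma(H)-\tfrac c2q_\gamma^2.$$

*Proof.* Let $G=(H+\gamma I)^{-1}$ and $J=G^{1/2}H^{1/2}$, so that $0\preceq J\preceq I$. For $t\ge-1/2$ we have $(1+t)^{-1}\le1-t+2t^2$. Also $(J\Delta J)^2\preceq J\Delta^2J$. Thus

$$(H'+\gamma I)^{-1}=G^{1/2}(I+J\Delta J)^{-1}G^{1/2}\preceq G^{1/2}(I-J\Delta J+2J\Delta^2J)G^{1/2}.$$

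Since $G^{1/2}Jw=Gg$, Lemma B.1 bounds the expectation of the right side by $(1+a)G-\frac c2Ggg^\top G$. Take the trace against $A$ and use $g^\top GAGg\ge(g^\top Gg)^2$. ∎

*Proof of Theorem 3.1.* Let $D=I+rA/\Lambda$. Let $s_*$ be the first index $s$ at which one of the following conditions fails, and put $\mathbf 1_s=\mathbf 1\{s<s_*\}$:

1. $\sum_{j<s}a_j\le1$;
2. $\Phi_0(H_s)\le10^4\Lambda$;
3. $\operatorname{tr}(D^{-1}H_s)\le10^4(n+r)$ and $\operatorname{tr}H_s\le10^4(n+r^2)$.

Condition 2 implies $q_s\le10^4\Lambda$, so both lemmas apply for $s<s_*$.

**A supermartingale.** Put $\rho_s=\prod_{j<s}(1+a_j)^{-1}$. For $s\le s_*$ we have $\rho_s\ge e^{-2}$. By Lemma B.2, applied conditionally on $g_s$ and the past, the process

$$\rho_s\Phi_\gamma(H_s)+\tfrac12\sum_{j<s}\rho_{j+1}c_jq_{j,\gamma}^2,$$

stopped at $s_*$, is a nonnegative supermartingale. Its initial value is at most $\Lambda/(1+\gamma)$. Consequently

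$$\mathbb E\sum_{s\le N}\mathbf 1_sc_sq_{s,\gamma}^2\le\frac{2e^2\Lambda}{1+\gamma}. \tag{3}$$

The lower bound on $c_s$ gives

$$c_sq_s^2\ge\frac{c_0\Lambda}{\kappa n}\,\frac{\varrho_s^2}{1+\varrho_s}\ge\frac{c_0\kappa\Lambda}{2C_0}\,a_s. \tag{4}$$

**Stopping by time $N$ is unlikely.** By (3), (4) and Markov's inequality, condition 1 causes a stop with probability at most $4e^2C_0/(c_0\kappa)$. The supermartingale with $\gamma=0$ shows that condition 2 causes one with probability at most $e^2/10^4$.

For condition 3, the conditional mean of $H_{s+1}-H_s$ is $c_sg_sg_s^\top$. We have $g_s^\top D^{-1}g_s\le\Lambda/r$, $|g_s|^2\le\Lambda$ and $\sum_{s\le N}\mathbf 1_sc_s\le r^2/\Lambda$. At time $\min\{s_*,N\}$, the two traces therefore have means at most $n+r$ and $n+r^2$. Condition 3 causes a stop with probability at most $2/10^4$.

Now fix $\kappa$ large enough that $\mathbb P(\mathbf 1_N=1)\ge0.99$.

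**The whitened gradients are small.** We have $1+\varrho\le2+2\varrho^2/(1+\varrho)$. So (3) and (4) give $\mathbb E\sum_s\mathbf 1_s(1+\varrho_s)\lesssim N+n\lesssim N$, and hence

$$\mathbb E\sum_s\frac{\mathbf 1_s}{c_s}\lesssim\frac{n\Lambda N}{m^2}=\frac{\Lambda N^2}{r^2}.$$

Cauchy–Schwarz and (3) yield

$$\mathbb E\sum_s\mathbf 1_sq_{s,\gamma}\lesssim\frac{N\Lambda}{r\sqrt{1+\gamma}}. \tag{5}$$

For $p=1$, multiply (5) at $\gamma=0$ by the bound on $\operatorname{tr}H_s$ in condition 3.

For $p=1/2$, use

$$g_s^\top H_s^{-1/2}g_s=\frac1\pi\int_0^\infty\gamma^{-1/2}q_{s,\gamma}\,d\gamma.$$

Apply (5) for $\gamma\le r^2$, and $q_{s,\gamma}\le\Lambda/\gamma$ for $\gamma>r^2$. Since $r\ge1$, this gives

$$\mathbb E\sum_s\mathbf 1_sg_s^\top H_s^{-1/2}g_s\lesssim\frac{N\Lambda}{r}\log(1+2r).$$

Finally, $\operatorname{tr}H_s^{1/2}\le(\operatorname{tr}D\cdot\operatorname{tr}(D^{-1}H_s))^{1/2}\lesssim n+r$ for $s<s_*$. ∎

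## C Upper bounds

**The embedding.** Work in an eigenbasis of $B$. Split the coordinates into those with eigenvalue above $1/16$ and the rest. The first group has size $j\le16k$, and the eigenvalues in the second sum to at most $k$. Split $W$ into row blocks $W_1,W_2$, and a minimizer in the unit ball into $\theta_1^*,\theta_2^*$.

Let $x^\circ$ be the minimum-norm solution of $W_1x=\theta_1^*$. Then

$$\mathbb E|x^\circ|^2\le\frac{n}{n-j-1}\le2,\qquad \mathbb E\|W_2x^\circ\|_B^2\le\frac{2k}{n},\qquad \mathbb E\operatorname{tr}(W^\top AW)\le K.$$

The second bound uses the independence of $W_2$ and $x^\circ$. By Markov's inequality, with probability at least $0.97$,

$$|x^\circ|\le15,\qquad\|W_2x^\circ\|_B\le1/4,\qquad\operatorname{tr}(W^\top AW)\le100K.$$

Fix such a $W$. Since $\|\theta_2^*\|_B\le1/4$, we have $f(Wx^\circ)\le\min f+1/2$.

Let $\tilde f_\sigma(x)=\mathbb Ef(W(x+\sigma u))$. This function is convex, and

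$$f(Wx)\le\tilde f_\sigma(x)\le f(Wx)+1/4.$$

It therefore suffices to minimize $\tilde f_\sigma$ on the ball of radius $15$ to accuracy $1/4$.

The vectors (1) satisfy $gg^\top\preceq2W^\top AW+2\nu^2I$, a fixed matrix of trace at most $\Lambda$. By Lemma 2.1 we may analyze exact sketches, choosing $\delta$ so that the total simulation error is at most $0.01$.

**The optimization error.** Put $T=\bar mN$. The algorithm uses at most $4T$ evaluations. In each epoch the learning step uses a fresh gradient at a uniformly chosen iterate of that epoch. Therefore (2) and Theorem 3.1 give

$$\mathbb E\sum_{t\le T}\mathbf 1_{s(t)}|\hat g_t|^2\lesssim TKV_p,\qquad r=\sqrt{\bar mT/n}, \tag{6}$$

where $s(t)$ is the epoch of step $t$.

Let $x^*$ minimize $\tilde f_\sigma$ on the ball. The indicators are nonincreasing and are determined before their epochs. The usual projected-gradient inequality thus telescopes to

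$$\mathbb E\sum_t\mathbf 1_{s(t)}\big(\tilde f_\sigma(x_t)-\tilde f_\sigma(x^*)\big)\le\frac{15^2}{2\eta}+\frac\eta2\,\mathbb E\sum_t\mathbf 1_{s(t)}|\hat g_t|^2.$$

Take $\eta=(TKV_p)^{-1/2}$. The summands on the left are nonnegative. By Markov's inequality and convexity, $\bar x$ has error $\lesssim(KV_p/T)^{1/2}$ with probability at least $0.98$.

It remains to choose $N\ge n$ so that $KV_p/T$ is below a given absolute constant. Below, $C$ is a large absolute constant and $T$ is rounded up to a multiple of $\bar m$.

**General $k$.** Take $p=1/2$, $\ell=\log K$ and

$$T=C\big(K\ell+n(K\ell)^{2/3}\bar m^{-1/3}\big).$$

Since $\bar m\le\sqrt K$, we have $N\ge n$. Also $r\ge(K\ell\bar m)^{1/3}$ and $\log(1+2r)\lesssim\ell\log C$. Hence $KV_{1/2}/T\lesssim(\log C)/C$.

If $\bar m$ equals $m$ or $\lfloor\sqrt K\rfloor$, then $T\lesssim\mathcal Q\ell$ directly. Otherwise $\bar m=n\le\sqrt K$, and $nK^{2/3}\bar m^{-1/3}\le K$ gives the same bound.

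**The case $k=K$.** Take $p=1$ and $T=CnK^{2/3}\bar m^{-1/3}$, so again $N\ge n$. Then $r\asymp\sqrt C(K\bar m)^{1/3}$ and $r^2\lesssim Cn$. Hence $V_1\lesssim Cn/r$ and $KV_1/T\lesssim C^{-1/2}$. Here $T\lesssim\mathcal Q$.

This proves the upper bounds in Theorem 3.2.

**Upper bounds in Theorem 3.3.** For part 1, keep $H=I$ and omit learning. The coordinate directions can be drawn in advance, and (2) is at most $n\Lambda$. For part 2, omit the embedding and learning, and use $p=1$ and $H=2A+2\nu^2I$ with $\nu^2=1/d$. Then (2) is at most $2K+2$. The same gradient descent argument gives $\lesssim kK$ and $\lesssim K$ evaluations, respectively. ∎

## D Lower bounds

Consider an algorithm that succeeds with budget $Q$. We may assume $Q\le K^2$, since otherwise there is nothing to prove.

### D.1 The term $K$

Take $F(\theta;\xi)=\sqrt K|\theta_1-\xi|$, where $\xi\in\{-1,1\}$ has mean $\pm2/\sqrt K$. Assumptions 1–3 hold with the known matrix $A=B=Ke_1e_1^\top$. Accuracy $1$ determines the sign of the mean, and testing that sign requires $\gtrsim K$ samples. This proves $Q\gtrsim K$ and completes Theorem 3.3(2).

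### D.2 Reduction to estimating a mean

Put $n=\lfloor\min\{k,K/6400\}\rfloor$, so that $n\asymp k$. For large $K_0$, the inequality $n<800$ forces $k<800$, and then D.1 implies all the claimed bounds. So assume $n\ge800$. Our instances depend only on the first $n$ coordinates:

$$F(\theta;\xi)=\langle g_\xi,\theta\rangle+40(|\theta|-1)_+.$$

An evaluation reveals only a linear functional of $g_\xi$.

**Lemma D.1.** *Draw an instance at random so that $\mathbb E_\xi g_\xi=\bar g=20h/\sqrt n$ with $h\sim\mathcal N(0,I_n)$. Suppose that $g_\xi g_\xi^\top\preceq A_0$ for all $\xi$, where $A_0$ depends on the instance and $\mathbb E\operatorname{tr}A_0\le K/400$. Then*

$$\mathbb E\big|\mathbb E[h\mid\mathcal D]\big|^2\ge n/100 \tag{7}$$

*for any information $\mathcal D$ that contains the transcript and the output. The conclusion persists if the oracle is changed so that the law of the run moves by at most $0.01$ in total variation.*

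*Proof.* With probability at least $0.98$, we have $|\bar g|\le40$ and $\operatorname{tr}A_0\le K/4$. On this event Assumptions 1–3 hold with $A=2A_0+3200I_n$ and $B=6400I_n$. Moreover $\min f=-|\bar g|$, and projection onto the unit ball does not increase $f$.

Let $\bar\theta$ be the projected output. With probability at least $0.6$, it satisfies $-\langle\bar g,\bar\theta\rangle\ge|\bar g|-1$. It always satisfies $-\langle\bar g,\bar\theta\rangle\ge-|\bar g|$. Since $\mathbb E\big||\bar g|-20\big|\le20\sqrt{2/n}\le1$,

$$\mathbb E[-\langle\bar g,\bar\theta\rangle]\ge20(0.6-0.4)-1-1=2.$$

Thus $\mathbb E|\mathbb E[\bar g\mid\mathcal D]|\ge2$, which gives (7). ∎

### D.3 The term $k\sqrt K$

Let $r=\lfloor\sqrt K/400\rfloor$, and let $h_1,\dots,h_r$ be independent standard Gaussian vectors. Take $\xi$ uniform on $\{1,\dots,r\}$ and $g_\xi=20\sqrt{r/n}\,h_\xi$. Lemma D.1 applies with $h=r^{-1/2}\sum_jh_j$ and $A_0=\sum_jg_jg_j^\top$.

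Reveal $\xi$ at each call. Each evaluation then reveals one linear functional of one $h_j$. The posterior mean of $h$ is a martingale, and each increment has second moment at most $1/r$. So (7) gives $Q/r\ge n/100$, that is, $Q\gtrsim k\sqrt K$.

### D.4 The term $kK^{2/3}/m^{1/3}$

By D.3 we may assume $m\le\sqrt K$.

**The instance.** Let $r$ be an integer with $r\ge2(m+2)$ and $r\ge3\log K$, to be chosen below. Put $\alpha^2=10^7r^2/K$ and $\nu^2=1/(n+r)$. Draw $U\in\mathbb R^{n\times r}$ and $h\in\mathbb R^n$ with independent standard Gaussian entries. A sample consists of independent vectors $\xi\sim\mathcal N(0,I_r)$ and $\zeta\sim\mathcal N(0,I_n)$, and its linear part is

$$g=\frac{20}{\alpha\sqrt n}\,(\alpha h+U\xi+\nu\zeta).$$

Conditioning on $|\xi|^2\le4r$ and $|\zeta|^2\le4(n+r)$ preserves the mean and gives

$$gg^\top\preceq A_0=\frac{1200}{n}\Big(hh^\top+\frac{4rUU^\top+4I}{\alpha^2}\Big).$$

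Here $\mathbb E\operatorname{tr}A_0\le K/400$ for large $K$. Removing the conditioning changes the law of the run by at most $2Qe^{-0.8r}\le0.01$. So (7) holds for the unconditioned Gaussian oracle, which we use from now on. Fix the algorithm's random seed; the upper bounds below hold for each value of it.

**Scores.** Let $X\in\mathbb R^{n\times b}$ be an orthonormal basis for the span of a batch, so $b\le m+1$. We may give the algorithm all of

$$y\sim\mathcal N(\alpha X^\top h,\Gamma),\qquad\Gamma=M^\top M+\nu^2I,\qquad M=U^\top X.$$

Put $e=\Gamma^{-1}(y-\alpha X^\top h)$, which has law $\mathcal N(0,\Gamma^{-1})$ given $U,h,X$. The gradients of the log-likelihood of this batch in $U$ and $h$ are

$$\psi_U=X(ee^\top-\Gamma^{-1})M^\top,\qquad\psi_h=\alpha Xe.$$

Both have conditional mean zero. For an orthogonal projector $P$ fixed before the batch, put $X_\perp=PX$ and $\tau=\operatorname{tr}(X_\perp\Gamma^{-1}X_\perp^\top)$. Since $M^\top M\preceq\Gamma$, Gaussian moments give the conditional bounds

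$$\mathbb E|P\psi_h|^2=\alpha^2\tau,\qquad \mathbb E|P\psi_U|^2=\tau\operatorname{tr}(M\Gamma^{-1}M^\top)+|X_\perp\Gamma^{-1}M^\top|^2\le(b+1)\tau. \tag{8}$$

Let $S_U$ and $S_h$ be the sums of these scores over all batches so far.

**Revealing well-explored directions.** The difficulty is that $\tau$ is large if the algorithm finds directions almost orthogonal to $U$. We control this by giving some directions away.

We maintain a subspace $\mathcal L\subseteq\mathbb R^n$, initially zero, on which $U$ and $h$ have been revealed. Let $P$ project onto $\mathcal L^\perp$. The *state* consists of the transcript and everything revealed. Write $\mathbb E'$ for expectation given the current state.

Before each batch, as long as the matrix

$$\mathcal I=\mathbb E'[PS_US_U^\top P]$$

has an eigenvalue above $r$, take a top unit eigenvector $v$. Reveal $v^\top U$ and $v^\top h$, and add $v$ to $\mathcal L$. This happens at most $n$ times in total, and $\mathcal I\preceq rI$ whenever a batch is made.

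Given the state, $(PU,Ph)$ has density proportional to the standard Gaussian density times the product of the batch likelihoods. This follows by induction: a batch multiplies the density by its likelihood, and a reveal restricts it to a slice in a direction determined by the state.

Because $\nu>0$, the likelihoods are smooth and bounded, with polynomially bounded derivatives. Integration by parts therefore gives

$$\mathbb E'\operatorname{div}\Phi=\mathbb E'\langle\Phi,U-S_U\rangle. \tag{9}$$

This holds for every smooth field $\Phi=P\Phi$ that has polynomial growth together with its derivatives. The divergence is taken in $PU$. The same identity holds for $h$ and $S_h$.

**Lemma D.2 (matrix Hardy inequality).** *Before each batch, $\mathbb E'\tau\le12b/r$.*

*Proof.* Take $\Phi=X_\perp\Gamma^{-1}M^\top$, so that $|\Phi|^2\le\tau$. To compute its divergence, perturb $U$ in the direction $ve_j^\top$, where $v$ runs over an orthonormal basis of $\mathcal L^\perp$ and $1\le j\le r$. With $z=X^\top v$ and $M_j=M^\top e_j$, this direction contributes

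$$z^\top\Gamma^{-1}z\,\big(1-M_j^\top\Gamma^{-1}M_j\big)-(z^\top\Gamma^{-1}M_j)^2.$$

Summing over $v$ and $j$ gives

$$\operatorname{div}\Phi=\tau\big(r-\operatorname{tr}(M\Gamma^{-1}M^\top)\big)-|\Phi|^2\ge(r-b-1)\tau\ge r\tau/2.$$

Let $\Pi$ project onto the range of $X_\perp$. Applying (9) to the field $\Pi U$ gives $\mathbb E'|\Pi U|^2=r\operatorname{rank}\Pi+\mathbb E'\langle\Pi U,S_U\rangle$. Hence

$$\mathbb E'|\Pi(U-S_U)|^2=2r\operatorname{rank}\Pi-\mathbb E'|\Pi U|^2+\operatorname{tr}(\Pi\mathcal I)\le3rb.$$

Now apply (9) to $\Phi=\Pi\Phi$. Cauchy–Schwarz gives $\frac r2\mathbb E'\tau\le(3rb\,\mathbb E'\tau)^{1/2}$. Since $\tau\le b/\nu^2$ is bounded, the claim follows. ∎

**Counting the information.** Let $\mathcal T$ be the expected sum of $\tau$ over all batches. The batch sizes sum to at most $Q$, so Lemma D.2 gives $\mathcal T\le12Q/r$.

A new score has mean zero given $U$, $h$ and the state. By (8), all batches together therefore add at most $(m+2)\mathcal T$ to $\mathbb E|PS_U|^2$. A reveal along $v$ removes $|v^\top S_U|^2$, whose conditional mean exceeds $r$. The quantity starts at zero and stays nonnegative, so at the end

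$$r\,\mathbb E\dim\mathcal L\le(m+2)\mathcal T. \tag{10}$$

The same accounting for $h$ gives

$$\mathbb E\sum_{\text{reveals}}\langle v,S_h\rangle^2+\mathbb E|PS_h|^2_{\rm final}=\alpha^2\mathcal T, \tag{11}$$

where each summand uses the score at the time of its reveal.

Just before a reveal, integration by parts gives $\mathbb E'\langle v,h\rangle^2=1+\mathbb E'[\langle v,h\rangle\langle v,S_h\rangle]$. Hence

$$\mathbb E'\langle v,h\rangle^2\le2+\mathbb E'\langle v,S_h\rangle^2.$$

At the end, integration by parts against constant fields gives $\mathbb E'Ph=\mathbb E'PS_h$. The revealed directions form an orthonormal basis of $\mathcal L$. Combining these facts with (7), (10) and (11), we obtain

$$\frac n{100}\le\mathbb E\big|\mathbb E[h\mid\text{final state}]\big|^2\le2\,\mathbb E\dim\mathcal L+\alpha^2\mathcal T\lesssim Q\Big(\frac m{r^2}+\frac rK\Big).$$

Choose $r=\lceil6(Km)^{1/3}\rceil$. This is admissible because $m\le\sqrt K$ and $K$ is large. It gives $Q\gtrsim kK^{2/3}/m^{1/3}$. Together with D.1 and D.3, this completes Theorem 3.2. ∎

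### D.5 Non-adaptive sensing

Use the instance of D.4, for any $m$, with $r=2(m+2)+\lceil3\log K\rceil$ and no reveals. The observed differences are determined by known terms and by $X^\top g$, where $X$ is now an orthonormal basis for the span of the displacements. This matrix is independent of $U$, so

$$\mathbb E\tau\le\frac b{r-b-1}\le\frac{2b}r.$$

The posterior mean of $h$ equals that of $S_h$. By (7) and (8),

$$\frac n{100}\le\mathbb E|S_h|^2\le\frac{2\alpha^2Q}{r}\lesssim\frac{Qr}{K}.$$

Thus $Q\gtrsim kK/(m+\log K)$, which completes Theorem 3.3. ∎

## E The nonconvex bound

*Proof of Corollary 3.4.* Run Algorithm 1 with $n=d$, without embedding or projection, and with $\sigma=0$, $\nu^2=\Lambda_0/d$, $\Lambda=4\Lambda_0$ and $p=1/2$. Each finite difference has error at most $L\delta/2$. The translation argument of Appendix A therefore simulates sketches to any desired accuracy.

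As in (6), we have $\mathbb E\sum_t\mathbf 1_{s(t)}|\hat g_t|^2\lesssim T\Lambda_0V_{1/2}$. Smoothness gives

$$\mathbb E\sum_t\mathbf 1_{s(t)}|\nabla f(x_t)|^2\le\frac{D_0}\eta+\frac{\eta L}2\,\mathbb E\sum_t\mathbf 1_{s(t)}|\hat g_t|^2.$$

Take $\eta=(D_0/(LT\Lambda_0V_{1/2}))^{1/2}$ and return a uniformly random iterate. By Markov's inequality, with probability at least $0.9$ it satisfies

$$|\nabla f|^2\lesssim\epsilon^2(KV_{1/2}/T)^{1/2}.$$

The choice of $T$ for general $k$ in Appendix C, with $n=d$, makes the right side a sufficiently small multiple of $\epsilon^2$. That choice uses the stated number of evaluations. ∎
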